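# Impossible Tuning under Bandit Feedback: A Two-Action Reduction and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the "impossible tuning" guarantee of Chen, Luo and Wei (2021) can be obtained from a single loss value per round. For adversarial bandit convex optimization in $d$ dimensions, we give a polynomial-time algorithm with regret $\tilde O(d^{3/2}\sqrt{\mathrm{Var}(u)}+d^3)$ against all points $u$ at once, with high probability. Here $\mathrm{Var}(u)\le T$ is the total squared deviation of the losses of $u$ from their mean. In the worst case this matches the best known rate $\tilde O(d^{3/2}\sqrt T)$. Our main tool is a black-box reduction that removes the learning rate from a second-order algorithm, provided the learner can average two actions. For $d$-armed bandits with mixtures of two arms, it gives regret $\tilde O(\sqrt{d\,\mathrm{Var}(e_i)}+d)$ against every arm $i$. Averaging is necessary: a learner that samples one expert cannot achieve such a bound with high probability even under full information, as Chen et al. conjectured.

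## 1 Introduction

In bandit convex optimization (BCO), a learner and an adversary play for $T$ rounds on a convex body $\mathcal K\subset\mathbb R^d$. In round $t$ the adversary fixes a convex loss $f_t:\mathcal K\to[-1,1]$. The learner then picks $w_t\in\mathcal K$ and observes only its own loss $y_t=f_t(w_t)$. For a comparator $u$, define

$$\mathrm{Reg}(u)=\sum_{t=1}^T\big(y_t-f_t(u)\big),\qquad Q(u)=\sum_{t=1}^Tf_t(u)^2,\qquad \mathrm{Var}(u)=\min_{c\in\mathbb R}\sum_{t=1}^T\big(f_t(u)-c\big)^2 .$$

One would like the regret against $u$ to scale with $\sqrt{Q(u)}$, or better $\sqrt{\mathrm{Var}(u)}$, however erratic the losses are elsewhere. The obstacle is that each $u$ calls for its own learning rate. Even for experts with full information this was open for years (Cesa-Bianchi et al., 2007; Hazan and Kale, 2010), and it became known as impossible tuning (Gaillard et al., 2014).

Chen et al. (2021) solved the full-information problem and pointed to two limits. First, the analogous bound for multi-armed bandits contradicts a lower bound of Bubeck et al. (2017a). Second, they conjectured that a learner who samples one expert cannot achieve the bound with high probability.

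Known variance bounds for bandits stay within these limits. They either measure the variation of the whole loss vector (Hazan and Kale, 2011; Ito et al., 2020) or tune the learning rate using the variance of the best arm (Wei and Luo, 2018). For general convex losses, the best known bound is the worst-case rate $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026; mt0-svg, 2026; He and Zhang, 2026).

Our first main contribution is to show that both limits come from having to *sample* one action, and that both disappear once the learner may *average* two. Suppose action 1 always has loss $0$ and action 2 has loss $\pm1$. Sampling action 2 with probability $\alpha$ gives a loss with second moment $\alpha$. Giving it weight $\alpha$ in a mixture gives second moment $\alpha^2$. Section 2 turns this difference into a black-box reduction: a second-order bound for each fixed learning rate yields the variance bound for all comparators, at a logarithmic cost.

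**Table 1.** Results with high probability, up to logarithmic factors.

| Problem | Learner plays | Learner sees | Regret against every comparator |
|---|---|---|---|
| Experts | one expert | all losses | no $\sqrt{Q(e_i)}+1$ bound exists (Theorem 7) |
| Experts | mixture of two | all losses | $\sqrt{(\ln d)\mathrm{Var}(e_i)}+\ln d$ (Theorem 6) |
| $d$-armed bandits | mixture of two | $y_t$ | $\sqrt{d\,\mathrm{Var}(e_i)}+d$ (Theorem 6) |
| BCO | a point of $\mathcal K$ | $y_t$ | $d^{3/2}\sqrt{\mathrm{Var}(u)}+d^3$ (Theorem 8) |

Our second main contribution is impossible tuning for BCO (Section 4). Averaging is already allowed there, so the standard protocol needs no change, and we assume neither smoothness nor Lipschitz continuity. To our knowledge, no bound of this form was known even for linear losses.

**Notation.** Throughout, $T\ge2$ and $\delta\in(0,1/2)$. The adversary is adaptive and may see all past random bits of the learner. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball, and $\|x\|_H^2=x^\top Hx$ for any symmetric $H$. We set

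$$\phi_\lambda(a)=a+\lambda a^2,\qquad \Gamma=\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}.$$

The notation $\tilde O$ hides powers of $\ln(dT/\delta)$.

## 2 A Reduction Framework

We treat three problems together. Each has a set $\mathcal X\subseteq\mathcal K$ of basic actions.

- In the *expert problem*, $\mathcal K$ is the simplex, $\mathcal X=\{e_1,\dots,e_d\}$, $f_t=\langle\cdot,\ell_t\rangle$, and the learner sees $\ell_t$.
- The *multi-armed bandit problem* is the same, except that the learner sees only $y_t$.
- In *BCO*, $\mathcal X=\mathcal K$.

Base algorithms play in $\mathcal X$, and the reduction plays mixtures of two points of $\mathcal X$.

**Definition 1.** A problem is *$A$-tunable* for a set $\mathcal U$ of basic actions if for each $\lambda\in(0,1/4]$ there is a base algorithm with the following guarantee. Against any adversary, with probability at least $1-\delta$, for all $\tau\le T$ and $u\in\mathcal U$,

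$$\sum_{t\le\tau}\phi_\lambda(y_t)\le\sum_{t\le\tau}\phi_{3\lambda}(f_t(u))+\frac A\lambda. \tag{1}$$

An oracle that knows $Q(u)$ could choose $\lambda$ to obtain $O(\sqrt{AQ(u)}+A)$ for that one comparator. Inequality (1) also contains a negative regret term $-\lambda\sum_ty_t^2$. This term comes from a quadratic correction, as in Steinhardt and Liang (2014) and Chen et al. (2021).

**Lemma 2.** In any of the three problems, suppose that for each $\nu\in(0,1/2]$ some base algorithm guarantees, in the same sense,

$$\sum_{t\le\tau}\big(y_t-f_t(u)\big)\le\frac{A_0}\nu+\nu\sum_{t\le\tau}\big(y_t^2+f_t(u)^2\big). \tag{2}$$

Then the problem is $4A_0$-tunable.

The proofs for this section are in Appendix B.

### 2.1 Removing the learning rate

The reduction uses a *lifted problem*. Its basic actions are pairs $(\alpha,x)$ with $x\in\mathcal X$. The adversary chooses $b_t\in\mathcal X$ along with $f_t$, and the loss of $(\alpha,x)$ is $f_t((1-\alpha)b_t+\alpha x)$.

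- For finite $\mathcal X$ we take $\alpha\in\Gamma\cup\{0\}$. This gives a problem of the original type with $O(d\ln T)$ actions.
- For BCO we take $\alpha\in[0,1]$. The loss is convex in $(\alpha,\alpha x)$, so this gives BCO on a truncated cone in $\mathbb R^{d+1}$.

We run two base algorithms. The *anchor* solves the original problem. The *scout* tries to improve on the anchor by moving a fraction $\alpha$ of the way from the anchor's action toward another one.

> **Algorithm 1 (Anchor and Scout).** For epoch $e=1,2,\dots$:
>
> Set $\lambda=2^{-e-1}$ and $G=0$. Start a new anchor with parameter $\lambda$, and a new scout for the lifted problem with parameter $\lambda/12$. While $G<46A/\lambda$, play a round as follows.
>
> 1. Draw an action $b_t$ from the anchor and toss an independent fair coin.
> 2. On heads, play $b_t$, pass the feedback to the anchor, and add $\phi_\lambda(y_t)$ to $G$.
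> 3. On tails, return the anchor to its state before the draw. Draw $(\alpha_t,x_t)$ from the scout and play $(1-\alpha_t)b_t+\alpha_tx_t$. Pass the feedback to the scout and subtract $y_t$ from $G$.

**Theorem 3.** Let $\mathcal U\subseteq\mathcal X$ be finite and let $A\ge\ln(3|\Gamma||\mathcal U|/\delta)$. Suppose the problem is $A$-tunable for $\mathcal U$ and the lifted problem is $A$-tunable for $(\Gamma\cup\{0\})\times\mathcal U$. Then, with probability at least $1-3|\Gamma|\delta$, Algorithm 1 ensures for all $u\in\mathcal U$

$$\mathrm{Reg}(u)=O\big(\sqrt{AQ(u)\ln T}+A\ln T\big).$$

The same holds if the algorithm is stopped early.

*Proof sketch.* Within an epoch, the anchor handles the comparators with $\lambda^2Q(u)\le A$. For any other $u$, the scout competes with $(1-\alpha)b_t+\alpha u$, where $\alpha$ shrinks the fluctuations of $u$ to a scale that suits $\lambda$. If $u$ is far ahead of the anchor, the scout must therefore pull ahead as well, and the observable quantity $G$ grows. A large $G$ in turn gives negative regret against the comparators for which a smaller $\lambda$ would be harmful. This negative regret pays for the next epoch. ∎

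Taking more risk only when it can be paid for is an idea of Even-Dar et al. (2008), which Müller et al. (2025) use for bandits. The lifted problem resembles the split into magnitude and direction of Cutkosky and Orabona (2018). In those works the safe point is given in advance. Here nobody knows which actions have low variance, and the anchor's action takes the place of the safe point.

### 2.2 From second moments to variances

Under full information one centers each expert at its own running mean. A bandit learner does not see these means, but its own average loss turns out to suffice.

Split time into blocks $\{2^k,\dots,2^{k+1}-1\}$ for $k\ge0$. Let $c_0=0$, and let $c_k$ be the learner's average loss in block $k-1$. In block $k$, run a new copy of Algorithm 1 on the losses $(f_t-c_k)/2$.

**Theorem 4.** Under the assumptions of Theorem 3, with probability at least $1-3|\Gamma|^2\delta$ this procedure ensures for all $u\in\mathcal U$

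$$\mathrm{Reg}(u)=O\big(\sqrt{A\,\mathrm{Var}(u)}\,\ln T+A\ln^2T\big).$$

## 3 Applications to Experts and Multi-Armed Bandits

The proofs for this section are in Appendix C.

### 3.1 Two actions suffice

**Lemma 5.** With $d$ basic actions, inequality (2) is achievable with $A_0=\ln(d/\delta)$ in the expert problem. It is achievable with $A_0=O(d\ln T\ln(dT/\delta))$ in the multi-armed bandit problem.

The first base algorithm is Hedge with a correction. The second is log-barrier mirror descent (Wei and Luo, 2018) with a bonus that cancels the estimation error, in the spirit of Lee et al. (2020) and Zimmert and Lattimore (2022). Combining Lemmas 2 and 5 with Theorem 4, and rescaling $\delta$, gives the following.

**Theorem 6.** There are efficient algorithms that play mixtures of at most two basic actions and, with probability at least $1-\delta$, ensure for all $i$:

- $\mathrm{Reg}(e_i)=O\big(\sqrt{\ln(dT/\delta)\mathrm{Var}(e_i)}\,\ln T+\ln(dT/\delta)\ln^2T\big)$ when $\ell_t$ is observed;
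- $\mathrm{Reg}(e_i)=\tilde O\big(\sqrt{d\,\mathrm{Var}(e_i)}+d\big)$ when only $\langle w_t,\ell_t\rangle$ is observed.

Up to the additive term, the second bound implies the one that Chen et al. rule out for single arms. Its factor $\sqrt d$ cannot be improved, because worst-case regret is $\Omega(\sqrt{dT})$ even for a learner who sees the losses of two arms separately (Seldin et al., 2014).

### 3.2 One action does not

**Theorem 7.** Let $m$ be an integer with $1\le m\le\sqrt T/20$. Consider two experts and fixed loss sequences with $\ell_{t,1}=0$ and $\ell_{t,2}\in\{-1,0,1\}$. Suppose a full-information algorithm plays one expert per round and, on every such sequence, has $\mathrm{Reg}(e_1)<m$ with probability at least $1-1/(30T)$. Then on some such sequence it has $\mathrm{Reg}(e_2)\ge T/(9m)$ with probability at least $1/4$.

A high-probability bound $\tilde O(\sqrt{Q(e_i)}+1)$ would allow $m=\mathrm{polylog}(T)$ while promising $\mathrm{Reg}(e_2)=\tilde O(\sqrt T)$. Theorem 7 thus proves the conjecture of Chen et al. (2021, Section 5).

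## 4 Applications to Bandit Convex Optimization

By John's theorem we may choose coordinates with $\mathbb B\subseteq\mathcal K\subseteq d\mathbb B$. Let $\|x\|_{\mathcal K}=\inf\{a>0:x\in a\mathcal K\}$ be the gauge of $\mathcal K$.

**Theorem 8.** There is a BCO algorithm that, with probability at least $1-\delta$, ensures

$$\forall u\in\mathcal K,\qquad \mathrm{Reg}(u)=\tilde O\big(d^{3/2}\sqrt{\mathrm{Var}(u)}+d^3\big).$$

In these coordinates it uses $\mathrm{poly}(d,T,\ln(1/\delta))$ matrix operations and gauge evaluations.

The ingredient still needed is a base algorithm.

**Lemma 9.** If $\mathbb B\subseteq\mathcal K\subseteq4d\mathbb B$, then Algorithm 2 below satisfies (2) for all $u\in\mathcal K$, with $A_0=O(d^3\ln^6(dT/\delta))$.

Algorithm 2 is an online Newton method with Gaussian exploration, and most of its parts are known.

- The approach is due to Lattimore and György (2023), and the extension of the loss outside $\mathcal K$ to Fokkema et al. (2024).
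- The estimators and the damped curvature follow Bakhtiari et al. (2026).
- Restarting on negative regret appears in Bubeck et al. (2017b).
- Like He and Zhang (2026), we use no projection and test for a restart only at the current mean.

The new difficulty is the boundary. The extension adds a penalty outside $\mathcal K$ whose slope is the inverse of the accuracy sought. Logarithmic regret requires a slope of order $T$, which would overwhelm a second-order bound. We therefore run many internal *steps* per round and play only a random few of them. The penalty is known, so it can be paid in small amounts at every step.

For a large absolute constant $C$, set

$$L=C\ln\frac{2dT}\delta,\quad \rho=dL^2,\quad \lambda=\frac\nu2,\quad \eta=\frac\lambda\rho,\quad \theta=\frac1{\rho L},\quad \kappa=\frac{\eta\theta}3,$$

$$\beta=\frac1{4\rho},\quad p=\frac{\beta}{2T},\quad n=T\Big\lceil\frac1p\ln\frac{4T}\delta\Big\rceil,\quad \pi(x)=\max\Big\{1,\frac{\|x\|_{\mathcal K}}{1-1/T}\Big\}.$$

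> **Algorithm 2.** Each *phase* starts with $\mu=0$, $P=I$, $V=0$ and the quadratic function $\hat N(u)=|u|^2$. Repeat the following step. After $n$ steps in total, play $0$ in any remaining rounds.
>
> 1. Draw $\xi\sim\mathcal N(0,I)$ and let $X=\mu+P^{-1/2}\xi$.
> 2. If $|\xi|^2>dL$ or $|X|>2\rho$, call the step *void* and set $\zeta=Y=0$. Otherwise draw $\zeta\sim\mathrm{Bernoulli}(p\,\pi(X))$, play $X/\pi(X)$ and observe its loss $y$ if $\zeta=1$, and set $Y=\zeta y+\beta(\pi(X)-1)$.
> 3. Let $\hat g=YP^{1/2}\xi$ and $\hat H=YP^{1/2}(\xi\xi^\top-I)P^{1/2}$.
> 4. Update, in this order: $\hat N(u)\leftarrow\hat N(u)+\kappa\|u-\mu\|^2_{\hat H}$, then $P\leftarrow P+\kappa\hat H$, then $\mu\leftarrow\mu-\eta P^{-1}\hat g$, then $V\leftarrow V+Y^2$.
> 5. If $\hat N(\mu)\ge\rho^2$ or $V\ge\rho^3/\lambda^2$, start a new phase.

Appendix D proves Lemma 9 and Theorem 8. The following guarantees all hold for one run of the algorithm in Theorem 8.

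**Implication 1: worst-case and small-loss bounds.** Since $\mathrm{Var}(u)\le T$ and $\mathrm{Reg}(u)\le2T$, the regret is always $\tilde O(d^{3/2}\sqrt T)$. For nonnegative losses, $\mathrm{Var}(u)\le\sum_tf_t(u)$, which gives a small-loss bound.

**Implication 2: unknown safe actions.** Suppose some point $u_0$ has the same loss in every round. Then $\mathrm{Reg}(u_0)=\tilde O(d^3)$, although the learner knows neither $u_0$ nor its loss. If the losses are also $1$-Lipschitz, then $\mathrm{Reg}(u)=\tilde O(d^{3/2}|u-u_0|\sqrt T+d^3)$ for every $u$. For convex losses, van der Hoeven et al. (2020) obtain a $T^{3/4}$ rate when both $u_0$ and its losses are known.

**Implication 3: linear bandits.** For $f_t=\langle\cdot,\ell_t\rangle$ with average loss vector $\bar\ell$, the bound depends on $\sum_t\langle u,\ell_t-\bar\ell\rangle^2$. Variation orthogonal to $u$ therefore costs nothing. The bounds of Hazan and Kale (2011) and Ito et al. (2020) pay for variation in every direction, although the latter has the smaller factor $d$.

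## 5 Discussion and Open Problems

Our results assume that the learner observes its realized loss exactly. Noise is allowed as part of $f_t$, so the realized functions must remain convex and the noise counts toward $\mathrm{Var}(u)$. We have not optimized logarithmic factors.

We leave two questions open. The first is whether $d^{3/2}$ can be reduced to $d$ for linear losses. The correction in Lemma 2 makes these losses quadratic, so a linear bandit algorithm does not apply directly. The second is which of the bounds of Chen et al. with general predictions $m_t$ survive under bandit feedback. The coin in Algorithm 1 adds noise proportional to the losses themselves, even when they are well predicted.

## References

- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. EC, 2017a.
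- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017b.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. Machine Learning, 2008.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
- D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.
- E. Hazan, S. Kale. Extracting certainty from uncertainty: Regret bounded by variation in costs. Machine Learning, 2010.
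- E. Hazan, S. Kale. Better algorithms for benign bandits. JMLR, 2011.
- L. He, L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
- S. Ito, S. Hirahara, T. Soma, Y. Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. NeurIPS, 2020.
- T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.
- mt0-svg. Optimal regret for adversarial bandit convex optimisation in polynomial time. Zenodo, doi:10.5281/zenodo.24115413, 2026.
- A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher. Best of both worlds: Regret minimization versus minimax play. ICML, 2025.
- Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.
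- J. Steinhardt, P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. ICML, 2014.
- D. van der Hoeven, A. Cutkosky, H. Luo. Comparator-adaptive convex bandits. NeurIPS, 2020.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- J. Zimmert, T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. COLT, 2022.

## Appendix A. Useful Lemmas on Concentration

We use the inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and two standard results.

- *Ville's inequality.* With probability at least $1-e^{-\iota}$, a nonnegative supermartingale that starts at $1$ never exceeds $e^\iota$.
- *Freedman's inequality* (Freedman, 1975). Fix $W,\iota>0$ and a martingale that starts at $0$ and has increments bounded by $b$. With probability at least $1-2e^{-\iota}$, its absolute value is at most $\sqrt{2W\iota}+b\iota$ at all times at which its conditional variances sum to at most $W$.

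**Lemma 10.** In each round, let $a_t\in[-1,1]$ be determined before a fair coin is tossed. Let $I$ and $J$ be the sets of rounds so far with heads and with tails. Fix $-1\le\lambda_1<\lambda_2\le1$. With probability at least $1-e^{-A}$, at all times,

$$\sum_{t\in J}\phi_{\lambda_1}(a_t)\le\sum_{t\in I}\phi_{\lambda_2}(a_t)+\frac{4A}{\lambda_2-\lambda_1}.$$

*Proof.* Let $D_t=\phi_{\lambda_1}(a_t)$ on tails and $D_t=-\phi_{\lambda_2}(a_t)$ on heads, and put $\omega=(\lambda_2-\lambda_1)/4$. Given the past and $a_t$, the variable $D_t$ has mean $-2\omega a_t^2$ and lies within $2|a_t|$ of that mean. Hence $\mathbb E e^{\omega D_t}\le\exp(-2\omega^2a_t^2+2\omega^2a_t^2)=1$. Apply Ville's inequality. ∎

## Appendix B. Omitted Details for Section 2

### B.1 Proof of Lemma 2

Run the given algorithm with $\nu=\lambda/2$, assigning each basic action $x$ the loss $\phi_{2\lambda}(f_t(x))/2$. The feedback for this loss can be computed from the true feedback. Convexity is preserved, because $\phi_{2\lambda}$ is convex and nondecreasing on $[-1,1]$. Also $|\phi_{2\lambda}(a)/2|\le|a|$. Multiplying (2) by two therefore gives

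$$\sum_{t\le\tau}\big(\phi_{2\lambda}(y_t)-\phi_{2\lambda}(f_t(u))\big)\le\frac{4A_0}\lambda+\lambda\sum_{t\le\tau}\big(y_t^2+f_t(u)^2\big),$$

which rearranges to (1). ∎

### B.2 Proof of Theorem 3

Since $G\le2T$ and $A\ge1$, there are at most $|\Gamma|$ epochs. Fix an epoch and a time in it. Let $I$ and $J$ be its rounds so far with heads and with tails, and define

$$S=\frac A\lambda,\quad a_t=f_t(b_t),\quad Z=\sum_I\phi_\lambda(a_t),\quad U_I=\sum_If_t(u),\quad U_J=\sum_Jf_t(u),\quad Q=\sum_{I\cup J}f_t(u)^2.$$

Thus $G=Z-\sum_Jy_t$.

**The good event.** The coin is independent of $f_t$ and $b_t$, so we may regard it as tossed either before or after $b_t$ is drawn. In the first view, the anchor on $I$ and the scout on $J$ each face an ordinary adaptive adversary. Each therefore satisfies (1) with probability at least $1-\delta$.

In the second view, Lemma 10 applies. We use it for $a_t$ with parameters $(\lambda/2,\lambda)$. We also use it for $f_t(u)$ with parameters $(-\nu,\nu)$, for all $u\in\mathcal U$, all $\nu\in\Gamma$ and both orders of $I$ and $J$. With probability at least $1-\delta$,

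$$\sum_J\phi_{\lambda/2}(a_t)\le Z+8S,\qquad |U_I-U_J|\le\min_{\nu\in\Gamma}\Big(\nu Q+\frac{2A}\nu\Big)=O(\sqrt{AQ}+A). \tag{3}$$

Assume from now on that these events hold in every epoch.

**Regret in one epoch.** The anchor's guarantee gives

$$Z-U_I\le3\lambda Q+S. \tag{4}$$

Next apply the scout's guarantee to $(\alpha,u)$. By convexity of $f_t$, monotonicity of $\phi_{\lambda/4}$, and (3),

$$\begin{aligned}\sum_Jy_t&\le\sum_J\phi_{\lambda/4}\big((1-\alpha)a_t+\alpha f_t(u)\big)+12S\\&\le(1-\alpha)\sum_J\phi_{\lambda/2}(a_t)+\alpha U_J+\tfrac12\lambda\alpha^2Q+12S\\&\le(1-\alpha)Z+\alpha U_J+\tfrac12\lambda\alpha^2Q+20S.\end{aligned}$$

Equivalently,

$$\alpha(Z-U_J)\le G+20S+\tfrac12\lambda\alpha^2Q. \tag{5}$$

Taking $\alpha=0$ shows that $G\ge-20S$. The stopping rule gives $G\le46S+2\le47S$. There are now two cases.

- If $\lambda^2Q\le A$, then (4) gives $Z-U_I\le3\sqrt{AQ}+S$.
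- Otherwise $\alpha_0=\sqrt{A/(\lambda^2Q)}$ lies in $[1/T,1)$, so $\Gamma$ contains some $\alpha\in[\alpha_0/2,\alpha_0]$. Then (5) gives $Z-U_J\le67S/\alpha+\lambda\alpha Q/2\le135\sqrt{AQ}$.

In both cases the regret in the epoch is at most

$$Z+\sum_Jy_t-U_I-U_J=2\min\{Z-U_I,\,Z-U_J\}+|U_I-U_J|-G\le O(\sqrt{AQ}+A)+2S-G.$$

**Summing over epochs.** Every completed epoch has $2S-G\le-44S$. The last epoch has $2S-G\le22S$, and its $S$ is twice that of the epoch before it. Its contribution is therefore cancelled, unless it is the first epoch, in which case it is at most $88A$. The Cauchy–Schwarz inequality over the epochs completes the proof. ∎

### B.3 Proof of Theorem 4

There are at most $|\Gamma|$ blocks. Assume that the bound of Theorem 3 holds in each of them. Fix $u$ and let $c$ be its average loss. Let $R_k$ be the regret in block $k$, and let $v_k$ be the sum of $(f_t(u)-c)^2$ over that block. For some $B=O(A\ln T)$,

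$$R_k\le\sqrt B\,\big(\sqrt{v_k}+2^{k/2}|c_k-c|\big)+B.$$

For $k\ge1$, the quantity $2^{k-1}(c_k-c)$ equals $R_{k-1}$ plus the sum of $f_t(u)-c$ over block $k-1$. Since $|R_{k-1}|\le2^k$, it follows that

$$2^{k/2}|c_k-c|\le2\sqrt{|R_{k-1}|}+\sqrt{2v_{k-1}}.$$

Now use $2\sqrt{B|R_{k-1}|}\le|R_{k-1}|/2+2B$ to obtain

$$\max\{R_k,0\}\le\tfrac12|R_{k-1}|+\sqrt{Bv_k}+\sqrt{2Bv_{k-1}}+3B.$$

Sum over $k$, using $R_0\le2$ and the identity $\max\{R,0\}-|R|/2=R/2$. This gives $\sum_kR_k=O(\sum_k\sqrt{Bv_k}+B\ln T)$. Since $\sum_kv_k=\mathrm{Var}(u)$, the Cauchy–Schwarz inequality gives the claim. ∎

## Appendix C. Omitted Details for Section 3

### C.1 Proof of Lemma 5

**Experts.** Sample an expert from $p_{t,i}\propto\exp(-\nu\sum_{s<t}\phi_\nu(\ell_{s,i}))$, and let

$$W_\tau=\frac1d\sum_i\exp\Big(\nu\sum_{t\le\tau}\big(\phi_{-\nu}(y_t)-\phi_\nu(\ell_{t,i})\big)\Big).$$

The conditional mean of $W_t/W_{t-1}$ is at most $(1+\nu\langle p_t,\ell_t\rangle)(1-\nu\langle p_t,\ell_t\rangle)\le1$. Ville's inequality gives (2).

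**Bandits.** Let $\iota=\ln(2d^2T/\delta)$, $\gamma=2\iota/\nu$ and $\eta=1/(4\gamma)$. Run mirror descent with regularizer $-\eta^{-1}\sum_i\ln p_i$ over the distributions with all $p_i\ge1/(dT)$, starting from the uniform one. Sample $i_t\sim p_t$ and feed the update the vector $z_t=\hat\ell_t-h_t$, where

$$\hat\ell_{t,i}=\frac{y_t\mathbf 1\{i_t=i\}}{p_{t,i}},\qquad h_{t,i}=\gamma(r_{t,i}-r_{t-1,i}),\qquad r_{t,i}=\max_{s\le t}\frac1{p_{s,i}},\qquad r_{0,i}=0.$$

We have $p_{t,i}h_{t,i}=\gamma(1-r_{t-1,i}/r_{t,i})\le\gamma$. Hence $\sum_t\langle p_t,h_t\rangle\le\gamma d(1+\ln T)$.

The number $x=\eta p_{t,i}z_{t,i}$ satisfies $|x|\le1/2$, so the stability term of coordinate $i$ is at most $(x-\ln(1+x))/\eta\le x^2/\eta$. The standard mirror descent bound then gives, for every feasible $q$,

$$\sum_{t\le\tau}\langle p_t-q,z_t\rangle\le\frac{d\ln T}\eta+\eta\sum_{t\le\tau}\sum_ip_{t,i}^2z_{t,i}^2\le\frac{d\ln T}\eta+\sum_{t\le\tau}\Big(\nu y_t^2+\tfrac12\langle p_t,h_t\rangle\Big).$$

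Since $\langle p_t,\hat\ell_t\rangle=y_t$, this yields

$$\sum_{t\le\tau}\phi_{-\nu}(y_t)\le\sum_iq_i\Big(\sum_{t\le\tau}\hat\ell_{t,i}-\gamma r_{\tau,i}\Big)+O(\gamma d\ln T). \tag{6}$$

Fix an arm $i$ and a power of two $r\in[1,2dT]$. While $r_{t,i}\le r$, the bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_t\exp(\nu\hat\ell_{t,i}/r)\le\exp(\nu\phi_\nu(\ell_{t,i})/r)$. Apply Ville's inequality with a union bound over $i$ and $r$. With probability at least $1-\delta$,

$$\sum_{t\le\tau}\hat\ell_{t,i}\le\sum_{t\le\tau}\phi_\nu(\ell_{t,i})+\frac{r\iota}\nu\qquad\text{whenever }r_{\tau,i}\le r.$$

Choosing $r\in[r_{\tau,i},2r_{\tau,i}]$ bounds the bracket in (6) by $\sum_{t\le\tau}\phi_\nu(\ell_{t,i})$. Finally take $q=(1-1/T)e_i+\mathbf 1/(dT)$, which costs at most $3$ more than $e_i$. ∎

### C.2 Proof of Theorem 7

Let $\epsilon=1/(4m)$. Draw the losses $\ell_{t,2}\in\{-1,1\}$ independently with mean $-\epsilon$. We consider three events.

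1. Every prefix of a sequence can be continued by zeros. By the hypothesis and a union bound over prefixes, the learner's cumulative loss stays below $m$ at all times with probability at least $1-1/30$.
2. The learner's choice in round $t$ is independent of $\ell_{t,2}$. The losses it collects from expert 2 are therefore the first steps of a random walk with drift $-\epsilon$, which we continue independently. By the gambler's ruin formula, this walk hits $m$ before $-m$ with probability $\big(1+(\frac{1+\epsilon}{1-\epsilon})^m\big)^{-1}\ge(1+e^{2/3})^{-1}>1/3$.
3. By Hoeffding's inequality, $\sum_t\ell_{t,2}\le-\epsilon T/2$ except with probability $e^{-\epsilon^2T/8}<1/20$.

All three events occur with probability at least $1/3-1/30-1/20=1/4$. The first two imply that the learner's cumulative loss never reaches $-m$. With the third, $\mathrm{Reg}(e_2)\ge T/(8m)-m\ge T/(9m)$. Averaging over the random sequence gives a fixed sequence with the same property. ∎

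## Appendix D. Omitted Details for Section 4

In D.1–D.4, the constants in $O(\cdot)$ do not depend on $C$. The notation $o(\cdot)$ refers to $C\to\infty$, uniformly in all other quantities. In particular $\ln(n\rho/\delta)=o(L)$.

### D.1 The extended losses

For a step $s$ taken during round $t$, define on all of $\mathbb R^d$

$$F_s(x)=p\,\pi(x)f_t\big(x/\pi(x)\big)+\beta\big(\pi(x)-1\big).$$

This function is fixed before the step. Since $\pi(x)\le\max\{1,2|x|\}$, we have $|F_s(x)|\le1+|x|$. In a non-void step $\pi(X_s)\le4\rho$, so $p\,\pi(X_s)\le1$ and $|Y_s|\le2$. In such a step, the mean of $Y_s$ given the past and $X_s$ is $F_s(X_s)$.

To see that $F_s$ is convex, let $\Psi(x,a)=paf_t(x/a)+\beta(a-1)$. This is jointly convex on $\{a>0,\ a\ge\|x\|_{\mathcal K}\}$. Writing $\pi=\pi(x)$,

$$\Psi(x,\pi)-\Psi\big(x,(1-1/T)\pi\big)\ge-2p\pi+\beta\pi/T=0.$$

So $\Psi(x,\cdot)$ is nondecreasing on $[\pi,\infty)$, and $F_s(x)=\min_{a\ge\pi(x)}\Psi(x,a)$ is convex. Convexity and the growth bound imply that $F_s$ is $1$-Lipschitz.

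### D.2 A lemma on Gaussian smoothing

The next lemma plays the role of the regret switching lemma of Bakhtiari et al. (2026).

**Lemma 11.** Let $F$ be convex with $|F(x)|\le1+|x|$, and let $|\mu|\le2\rho$ and $P\succeq I/2$. Define $\bar F(x)=\mathbb EF(x+P^{-1/2}\xi)$, $g=\nabla\bar F(\mu)$, $H=\nabla^2\bar F(\mu)$, and the convex function

$$\sigma(u)=\theta^{-1}\big(\bar F(\mu+\theta(u-\mu))-\bar F(\mu)\big).$$

(i) For all $u$, we have $\bar F(\mu)-F(u)\le-\sigma(u)+2\,\mathrm{tr}(P^{-1}H)+2/n$.

(ii) If $\|u-\mu\|_P\le8\rho$, then

$$\big|\sigma(u)-\langle g,u-\mu\rangle-\tfrac\theta2\|u-\mu\|_H^2\big|\le o(\theta)\big(\|u-\mu\|_H^2+1/n\big).$$

*Proof.* Change coordinates so that $\mu=0$ and $P=I$. Then $|F(x)|=O(\rho+|x|)$. By mollifying the Lipschitz function $F$, we may assume it is smooth with bounded Hessian.

We use the following consequence of convexity. If $\psi$ is log-convex on $[a_0-r,a_0+r]$ with values in $[1/n,K]$, then on that interval

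$$|\ln\psi(a)-\ln\psi(a_0)|\le|a-a_0|\ln(nK)/r. \tag{7}$$

Recall also that sums and integrals of log-convex functions are log-convex.

(i) Let $\chi(c)=\mathbb E\Delta F(c\xi)$, so that $\chi(1)=\mathrm{tr}H$. Gaussian integration by parts gives

$$\frac{d}{dc}\mathbb EF(c\xi)=c\chi(c),\qquad \chi(c)=c^{-2}\,\mathbb E\big[F(c\xi)(|\xi|^2-d)\big].$$

Up to a constant factor, $c^d\chi(c)$ equals $\int\Delta F(x)e^{-a|x|^2/2}dx$ with $a=c^{-2}$. Since $\Delta F\ge0$, the function $\psi(a)=c^d\chi(c)+1/n$ is log-convex. On $[1/2,3/2]$ it is $O(2^d\rho d)$.

For $1\le c\le1/(1-\theta)$ we have $|a-1|\le2\theta$, so the right side of (7) with $a_0=1$ is $O(\theta(d+L))=o(1)$. Thus $\chi(c)\le(1+o(1))(\mathrm{tr}H+1/n)$ on this range. By convexity, and then by integrating over $c$,

$$\bar F(\theta u)\le\theta F(u)+(1-\theta)\,\mathbb EF\Big(\frac\xi{1-\theta}\Big)\le\theta F(u)+(1-\theta)\bar F(0)+2\theta(\mathrm{tr}H+1/n).$$

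Rearranging gives (i).

(ii) Let $\varphi(a)=u^\top\nabla^2\bar F(au)u$. By a Gaussian change of measure,

$$\psi(a):=e^{a^2|u|^2/2}\varphi(a)+1/n=\mathbb E\big[u^\top\nabla^2F(\xi)u\;e^{a\langle u,\xi\rangle}\big]+1/n,$$

which is log-convex. Since $\varphi(a)=\mathbb E[F(au+\xi)(\langle u,\xi\rangle^2-|u|^2)]$, we have $\psi(a)=O(\rho^3)$ for $|a|\le1/\rho$.

For $0\le a\le\theta$, the right side of (7) with $a_0=0$ is $\theta\rho\cdot o(L)=o(1)$, and also $a|u|=o(1)$. Hence $|\varphi(a)-\varphi(0)|\le o(1)(\varphi(0)+1/n)$. By Taylor's theorem, $\sigma(u)=\langle g,u\rangle+\theta\varphi(a)/2$ for one such $a$. ∎

### D.3 Analysis of one phase

Number the steps of a phase $1,\dots,m$. Let $\mu_s,P_s,\hat N_s$ be the values after $s-1$ steps. Let $\bar F_s,g_s,H_s,\sigma_s$ be defined as in Lemma 11 from $(F_s,\mu_s,P_s)$. Define

$$M_s(u)=2\eta\sum_{r<s}\langle g_r,\mu_r-u\rangle,\qquad N_s(u)=|u|^2+\kappa\sum_{r<s}\|u-\mu_r\|_{H_r}^2,\qquad\bar P_s=I+\kappa\sum_{r<s}H_r.$$

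Let $\hat M_s$ be $M_s$ with $\hat g_r$ in place of $g_r$, and let $\Omega_s=\{u:N_s(u)\le9\rho^2\}$. Call $s$ *regular* if

$$N_s(\mu_s)\le2\rho^2\qquad\text{and}\qquad\bar P_s/2\preceq P_s\preceq2\bar P_s.$$

**Lemma 12.** Given the history before the phase, the following holds with probability at least $1-\delta/(4n)$. Every $s\le m+1$ is regular, and for all $|u|\le4d$,

$$\sum_{r<s}\big(Y_r-F_r(u)\big)\le\rho^3/\lambda.$$

Moreover, this sum is at most $0$ if $\hat N_s(\mu_s)\ge\rho^2$.

*Proof.* **Step 1: deterministic facts.** We have $|Y_s|\le2$, and $Y_s=0$ when $|\xi_s|^2>dL$. Hence $(1-o(1))P_s\preceq P_{s+1}\preceq(1+o(1))P_s$, so every $P_s$ is positive definite, and $\|\mu_{s+1}-\mu_s\|_{P_s}=o(1)$. Completing the square in each update gives

$$\hat N_s(u)-\hat M_s(u)=\|u-\mu_s\|_{P_s}^2-\eta^2\sum_{r<s}\|\hat g_r\|^2_{P_{r+1}^{-1}}=\|u-\mu_s\|_{P_s}^2-o(\rho^2). \tag{8}$$

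The last equality holds because $\sum_rY_r^2\le\rho^3/\lambda^2+4$, so the subtracted term is $O(\rho dL)$.

Since $H_r\succeq0$, the function $N_s$ is nondecreasing in $s$. It is the squared norm of an affine map whose linear part has Gram matrix $\bar P_s$. Therefore

$$\big|\sqrt{N_s(u)}-\sqrt{N_s(u')}\big|\le\|u-u'\|_{\bar P_s}\le\sqrt{N_s(u)}+\sqrt{N_s(u')}. \tag{9}$$

Now suppose that $1,\dots,r$ are regular. Then the following hold.

- We have $|\mu_r|\le\sqrt2\rho$ and $P_r\succeq I/2$. So Lemma 11 applies, and step $r$ is void only if $|\xi_r|^2>dL$. This has probability at most $2de^{-L/2}$.
- If $N_r(u)\le16\rho^2$, then (9) gives $\|u-\mu_r\|_{P_r}\le8\rho$.
- Since $F_r$ is $1$-Lipschitz, integration by parts gives $z^\top H_rz\le|z|\,\|z\|_{P_r}$ for all $z$. It follows that $\bar P_{r+1}\preceq3P_r$ and, by induction, that $\|\bar P_{r+1}\|_{\mathrm{op}}\le(r+1)^2$.

**Step 2: concentration.** We claim the following with probability at least $1-\delta/(4n)$. Whenever $1,\dots,s-1$ are regular and $u\in\Omega_s$,

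$$|\hat M_s(u)-M_s(u)|+|\hat N_s(u)-N_s(u)|+\eta\Big|\sum_{r<s}\big(Y_r-\bar F_r(\mu_r)\big)\Big|=o(\rho^2). \tag{10}$$

Fix $u$, and keep only the steps $r$ for which $1,\dots,r$ are regular and $N_r(u)\le16\rho^2$. This condition is determined before step $r$. Let $z=P_r^{1/2}(u-\mu_r)$, so that $|z|\le8\rho$, and write $\langle\xi_r,z\rangle=|z|\gamma$ with $\gamma$ standard normal.

The increments of $\hat M(u)$, $\hat N(u)$ and $\eta\sum_rY_r$ have the form $Y_rh$, where $h$ is respectively

$$-2\eta|z|\gamma,\qquad\kappa|z|^2(\gamma^2-1),\qquad\eta.$$

The increments of their counterparts in (10) are $\mathbb E_r[F_r(X_r)h]$, by integration by parts. In each case $|h|=O(\lambda(1+|\gamma|+\gamma^2/L))$. This gives three estimates.

- *Range.* We always have $|Y_rh|=O(dL)$.
- *Bias.* The means $\mathbb E_r[Y_rh]$ and $\mathbb E_r[F_r(X_r)h]$ differ only through void steps. By Cauchy–Schwarz, the difference is $O(\rho\sqrt d\,e^{-L/4})\le1/n$.
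- *Variance.* Splitting at $\gamma^2=L$ gives $\mathbb E_r[Y_r^2h^2]\le O(\lambda^2L)\,\mathbb E_r[Y_r^2]+1/n$.

Since $Y_r^2/4\in[0,1]$, the process $\exp\big(\sum_r(\mathbb E_r[Y_r^2]/8-Y_r^2/4)\big)$ is a supermartingale. With probability at least $1-e^{-L}$, we therefore have $\sum_r\mathbb E_r[Y_r^2]\le2\sum_rY_r^2+8L=O(\rho^3/\lambda^2)$. The total variance is then $O(\rho^3L)$.

Take a $(n\rho)^{-3}$-net of $3\rho\mathbb B$. Apply Freedman's inequality at each net point, with $\iota=O(d\ln(n\rho/\delta))=o(dL)$ large enough for a union bound. Recalling that $\rho=dL^2$, the errors are

$$O\big(\sqrt{\rho^3L\iota}+dL\iota\big)=o(\rho^2).$$

Finally, let $u\in\Omega_s\subseteq3\rho\mathbb B$. By (9), its nearest net point $u'$ has $N_s(u')\le16\rho^2$, so all steps before $s$ were kept for $u'$. The four functions in (10) are $O(n^3\rho)$-Lipschitz on $3\rho\mathbb B$ by Step 1. Passing from $u'$ to $u$ thus costs $O(1)$, which proves the claim.

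**Step 3: regularity.** We work on the event of Step 2 and use induction. The index $1$ is regular. Suppose that $1,\dots,s$ are regular, with $s\le m$.

The phase did not end before step $s$, so $\hat N_s(\mu_s)<\rho^2$. By (10),

$$N_{s+1}(\mu_s)=N_s(\mu_s)\le(1+o(1))\rho^2.$$

Step 1 gives $\|\mu_{s+1}-\mu_s\|_{\bar P_{s+1}}=o(1)$. Hence $N_{s+1}(\mu_{s+1})\le2\rho^2$ by (9).

If $\|z\|_{\bar P_{s+1}}=\rho$, then $\mu_{s+1}$ and $\mu_{s+1}\pm z$ lie in $\Omega_{s+1}$, again by (9). The second difference of $\hat N_{s+1}-N_{s+1}$ at these three points is $2z^\top(P_{s+1}-\bar P_{s+1})z$, and it is $o(\rho^2)$ by (10). So $s+1$ is regular.

**Step 4: regret.** Fix $s\le m+1$ and consider the concave function

$$\Phi(u)=-2\eta\sum_{r<s}\sigma_r(u)-3|u|^2.$$

For $u\in\Omega_s$, Lemma 11(ii) applies at every earlier step. Using $\eta\theta=3\kappa$, and then (8) and (10),

$$\Phi(u)=M_s(u)-3N_s(u)\pm o(\rho^2)=-2N_s(u)-\|u-\mu_s\|_{P_s}^2\pm o(\rho^2).$$

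Thus $\Phi(\mu_s)\ge-5\rho^2$, whereas $\Phi\le-17\rho^2$ on the boundary of $\Omega_s$. By concavity, the maximum of $\Phi$ over all of $\mathbb R^d$ is attained in $\Omega_s$. By (9) and regularity, $N_s(\mu_s)\le2N_s(u)+4\|u-\mu_s\|_{P_s}^2$. Hence

$$\sup_{u\in\mathbb R^d}\Phi(u)\le o(\rho^2)-N_s(\mu_s)/4.$$

Next we bound the trace terms of Lemma 11(i). Since $\bar P_{r+1}\preceq3P_r$,

$$\eta\sum_{r<s}\mathrm{tr}(P_r^{-1}H_r)\le\frac{3\eta}\kappa\sum_{r<s}\mathrm{tr}\big(\bar P_{r+1}^{-1}(\bar P_{r+1}-\bar P_r)\big)\le9\rho L\ln\det\bar P_s=\rho L\cdot o(dL)=o(\rho^2).$$

Sum Lemma 11(i) over $r<s$ and apply the bound on the last term of (10). Since $|u|^2=o(\rho^2)$ when $|u|\le4d$, we get

$$2\eta\sum_{r<s}\big(Y_r-F_r(u)\big)\le o(\rho^2)-N_s(\mu_s)/4.$$

For large $C$ the right side is at most $\rho^2$, which gives the first claim. If $\hat N_s(\mu_s)\ge\rho^2$, it is negative by (10), which gives the second. ∎

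### D.4 Proof of Lemma 9

There are at most $n$ phases, so Lemma 12 holds for all of them with probability at least $1-\delta/4$. A phase ended by the test on $\hat N$ has nonpositive regret. A phase ended by the test on $V$ has regret at most $\rho^3/\lambda\le\lambda V$. Adding the current phase, we have at all times and for all $u\in\mathcal K$

$$\sum_s(Y_s-\lambda Y_s^2)\le\sum_sF_s(u)+\rho^3/\lambda. \tag{11}$$

With probability at least $1-\delta/4$, no step has $|\xi|^2>dL$, and then regularity implies that no step is void. Each non-void step ends the current round with probability at least $p$. So with probability at least $1-\delta/4$, no round needs more than $n/T$ non-void steps. On these events, all rounds are played within $n$ steps.

Let $\mathcal U\subseteq(1-1/T)\mathcal K$ be a $(1/T)$-net of that set, with $|\mathcal U|\le(12dT)^d$. Fix $u\in\mathcal U$. For a step $s$ in round $t$, write

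$$a_s=f_t(u),\qquad p_s=p\,\pi(X_s),\qquad v_s=\beta(\pi(X_s)-1)\in[0,1],$$

with $p_s=v_s=0$ in void steps. In a non-void step, since $\pi(u)=1$ and $\lambda=\nu/2\le1/4$,

$$Y_s-\lambda Y_s^2\ge\zeta_s\phi_{-\nu}(y_t)+v_s/2,\qquad F_s(u)=pa_s\le p_sa_s+v_s/2. \tag{12}$$

Given the past and $X_s$, we have $\mathbb E\exp(-\nu\zeta_s\phi_\nu(a_s))\le1-\nu p_sa_s\le e^{-\nu p_sa_s}$. By Ville's inequality, with probability at least $1-\delta/4$, at all times and for all $u\in\mathcal U$,

$$\sum_sp_sa_s\le\sum_s\zeta_s\phi_\nu(a_s)+\ln(4|\mathcal U|/\delta)/\nu.$$

Each round has exactly one step with $\zeta_s=1$. Combining the last display with (11) and (12) proves (2) for $u\in\mathcal U$, with $A_0=3\rho^3$.

Finally, for every $u\in\mathcal K$ there is $u'\in\mathcal U$ of the form $(1-1/T)u+z/T$ with $z\in\mathbb B\subseteq\mathcal K$. By convexity,

$$f_t(u')\le f_t(u)+2/T\qquad\text{for all }t. \tag{13}$$

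Since $\phi_\nu$ is nondecreasing and $2$-Lipschitz on $[-1,1]$, inequality (2) extends to all of $\mathcal K$ with $A_0=4\rho^3$. ∎

### D.5 Proof of Theorem 8

The action set of the lifted problem is $\{(\alpha,\alpha x):\alpha\in[0,1],\,x\in\mathcal K\}$. It contains the ball of radius $1/4$ about $(1/2,0)$ and lies in the ball of radius $d+1$ about that point. Its gauge about that point is $(a,z)\mapsto2\max\{a,\|z\|_{\mathcal K}-a\}$. After rescaling by $4$, Lemma 9 therefore applies to it in dimension $d+1$. Each draw from a base algorithm takes at most $n=\mathrm{poly}(d,T,\ln(1/\delta))$ steps, which gives the running time.

By Lemmas 2 and 9, both problems are $A$-tunable with $A=\tilde O(d^3)$. Apply Theorem 4 with the net $\mathcal U$ from D.4, rescaling $\delta$. For some $B=\tilde O(d^3)$, with probability at least $1-\delta$,

$$\mathrm{Reg}(u')\le\sqrt{B\,\mathrm{Var}(u')}+B\qquad\text{for all }u'\in\mathcal U.$$

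Given $u\in\mathcal K$, take $u'$ as in (13). Let $D_t=f_t(u)-f_t(u')+2/T\in[0,3]$ and $D=\sum_tD_t$. Then

$$\sqrt{\mathrm{Var}(u')}\le\sqrt{\mathrm{Var}(u)}+\sqrt{3D},\qquad\mathrm{Reg}(u)=\mathrm{Reg}(u')-D+2.$$

Since $\sqrt{3BD}-D\le B$, we conclude that $\mathrm{Reg}(u)\le\sqrt{B\,\mathrm{Var}(u)}+2B+2$. ∎
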